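# REDUNDANT STOCKS AND MUTUAL FUNDS WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

An agent with power or logarithmic utility consumes over an infinite horizon and trades a money market and one risky fund, paying proportional transaction costs. We determine which further stocks, each with its own proportional costs and each available for short sale, are of no use to this agent. All coefficients are constant, the fund's mean return exceeds the positive interest rate, and the original value function is finite. The costs need not be small.

A stock with beta $b$ is redundant if and only if its excess return equals a number $\ell(b)$ and its logarithmic spread is at least a number $\kappa(b)$. Both come from one principal eigenvalue problem. Unless the Merton proportion is 1, the graph of $\ell$ meets the classical security market line only at $b=0$ and $b=1$. A single stock with any other beta then invalidates the mutual fund theorem, however expensive that stock is to trade.

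We also find the exact exponential rate at which the gain from a stock vanishes as its excess return approaches $\ell(b)$. For this we assume that the no-transaction wedge avoids the zero-cash axis, that the stock has idiosyncratic risk and that its spread exceeds $\kappa(b)$. The Appendix treats small costs.

## CONTENTS

1. Introduction
2. Formulation of the model
3. The eigenvalue problem
4. Martingales along the optimal policy
5. Characterization of redundant stocks
6. Shape of the required return and mutual funds
7. Size of the gain

Appendix: Small transaction costs

**1. Introduction.** Merton [22] showed that, in a frictionless market with constant coefficients, an agent needs only the money market and one mutual fund. Let $r$ be the interest rate and $\alpha$ the mean return of the fund. A stock with beta $b$ relative to the fund adds nothing exactly when its excess return lies on the *security market line* $b(\alpha-r)$.

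Magill and Constantinides [21] brought proportional transaction costs into this model, and Magill [20] offered such costs as a reason for funds to exist. The problem with one risky asset was solved by Davis and Norman [8] and, assuming only a finite value function, by Shreve and Soner [24]. Theorem 11.6 of [24] says that an agent holding only cash always buys an asset whose mean return exceeds $r$, whatever the costs. This suggests asking about the next asset. *When does an agent who already trades one costly asset have no use for a second?*

We call the first asset the fund. Let $\sigma$ be its volatility, $R$ the agent's relative risk aversion and $\theta_*=(\alpha-r)/(R\sigma^2)$ the Merton proportion. Under the hypotheses of [24], Theorem 5.1 shows that a stock with mean return $\alpha_1$, beta $b$ and logarithmic bid–ask spread $k$, which may be bought or sold short, is redundant if and only if

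$$
\alpha_1-r=\ell(b)\quad\text{and}\quad k\ge\kappa(b). \tag{1.1}
$$

Neither function depends on the stock's idiosyncratic risk. One might expect the stock's own costs to create a band of returns at which it is ignored. In fact there is at most one such return, and it does not move with those costs.

If $\theta_*\neq1$, then $\ell(b)-b(\alpha-r)$ has the sign of $(1-\theta_*)b(b-1)$ (Theorem 6.1). Suppose that all stocks lie on the classical line. An agent with $\theta_*<1$ then gains by buying those with $0<b<1$ or by shorting those with $b>1$, and an agent with $\theta_*>1$ gains by the opposite trades. For $\theta_*\ne1$ we also show that a long-only, unleveraged fund with constant weights cannot make its own constituents redundant unless they all have beta 1 (Corollary 6.2).

The gain may be very small. Suppose that the no-transaction wedge avoids the zero-cash axis, as it does when $\theta_*<1$, that the stock has idiosyncratic risk and that $k>\kappa(b)$. With $\delta=\alpha_1-r-\ell(b)$, Theorem 7.1 shows that the gain is

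$$
\exp\left(-\frac{\bar D\,(k-\kappa(b))+o(1)}{|\delta|}\right)\qquad\text{as }\delta\to0,
$$

and identifies $\bar D>0$. No expansion in powers of $\delta$ can detect it.

The closest earlier work allows costs on only one of two risky assets; see Bichuch and Guasoni [2], Choi [5] and Hobson, Tse and Zhu [13]. It is noted in [13] that the costly asset is never bought when its Sharpe ratio, adjusted for the costless asset, is zero. That is the case of a costless fund, where the line is straight and there is no threshold.

Several costly assets are studied by viscosity methods in [1] and [3], and for small costs in [23]. Jeon, Kim and Oh [15] construct the optimal policy for two costly stocks, and describe its boundaries when the holdings stay away from zero. Our subject is the opposite situation. Guasoni and Muhle-Karbe [9], Section 5, mention among their open problems that individual securities might be more valuable than funds. We know of no earlier criterion for redundancy when the fund itself is costly.

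Two known ideas underlie the proofs. The first is that a price inside the spread which becomes a martingale after deflation bounds the value function from above [16], [7]. For one risky asset such *shadow prices* are constructed in [17], [6] and [11]. The second is the use of a principal eigenfunction to produce a martingale and a change of measure, as in Hansen and Scheinkman [10]. We apply the second idea to the agent's marginal utility in order to obtain a shadow price for the new stock. With leverage, the resulting differential equation can degenerate inside its domain, and Section 3 deals with this case.

**2. Formulation of the model.** Let $W$ be a standard Brownian motion. Let $(B_1,\dots,B_n)$ be an independent, driftless Brownian motion with an arbitrary, possibly singular, covariance matrix. We use the augmented filtration $\{\mathscr F(t)\}$ that they generate. The risky prices satisfy $S_i(0)=1$ and

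$$
dS_i=S_i\,[\alpha_i\,dt+b_i\sigma\,dW+dB_i],\qquad i=0,\dots,n.
$$

Asset 0 is the *fund*, with $\alpha_0=\alpha$, $b_0=1$ and $B_0=0$. The other assets are the *stocks*. Asset $i$ has costs $\lambda_i,\mu_i\in[0,1)$ and *spread*

$$
k_i\triangleq-\log[(1-\lambda_i)(1-\mu_i)].
$$

The ask and bid factors of the fund are $\pi_1=1/(1-\lambda_0)$ and $\pi_2=1-\mu_0$.

A policy consists of a nonnegative, progressively measurable, locally integrable consumption rate $C$ and adapted, right-continuous, nondecreasing processes $L_i,M_i$. The dollar holdings evolve by

$$
dX=(rX-C)\,dt+\sum_i[(1-\mu_i)\,dM_i-dL_i],\qquad
dY_i=Y_i\frac{dS_i}{S_i}+(1-\lambda_i)\,dL_i-dM_i .
$$

The policy is *admissible* if $X+\sum_i[(1-\mu_i)Y_i^+-Y_i^-/(1-\lambda_i)]\ge0$ at all times. The agent starts with $x$ in the money market, $y$ in the fund and no stocks, where $(x,y)$ lies in

$$
\mathscr S\triangleq\{(x,y);\ x+\pi_1y>0,\ x+\pi_2y>0\}.
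$$

Fix $p<1$ and $\beta>0$, and set $R=1-p$. Let $U_p(c)=c^p/p$, or $\log c$ if $p=0$, and let $\tilde U_p(z)=\sup_{c>0}[U_p(c)-cz]$. We denote by $V(x,y)$ the supremum of $E\int_0^\infty e^{-\beta t}U_p(C)\,dt$ over admissible policies. This expectation is taken to be $-\infty$ if its negative part is infinite. We denote by $v(x,y)$ the supremum over policies that never trade the stocks.

STANDING ASSUMPTION 2.1. We have $\alpha>r>0$, $\sigma>0$, $\lambda_0>0$ and $\mu_0>0$, and $v<\infty$ on $\mathscr S$.

DEFINITION 2.2. The stocks are *redundant* if $V=v$ on $\mathscr S$.

We do not assume that $V$ is finite. Put

$$
A(p)=\frac{\beta-rp}{R}-\frac{p(\alpha-r)^2}{2\sigma^2R^2}.
$$

PROPOSITION 2.3 (Shreve and Soner [24]).

(i) *The function $v$ is concave and $C^1$ on $\mathscr S$, it is $C^2$ off the $y$-axis, and $v_{yy}$ is continuous. The derivatives $v_x,v_y$ are positive and homogeneous of degree $-R$, and $\pi_2\le v_y/v_x\le\pi_1$. Moreover, $xv_x+yv_y$ equals $pv$, or $1/\beta$ if $p=0$.*

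(ii) *There are numbers $-\pi_2<u_2<u_1<\infty$ such that*

$$
\beta v-\tfrac12\sigma^2y^2v_{yy}-\alpha yv_y-rxv_x-\tilde U_p(v_x)\ge0, \tag{2.1}
$$

*with equality in the wedge $\{y>0,\ u_2\le x/y\le u_1\}$. On and beyond the edge $x/y=u_j$, the function $v$ is a multiple of $(x+\pi_jy)^p$, or is $\beta^{-1}\log(x+\pi_jy)$ plus a constant if $p=0$.*

(iii) *There is an optimal policy for $v$ which is a functional of $W$. If necessary, it first trades to the adjacent edge of the wedge. Thereafter its position $(X,Y)$ is continuous and remains in the closure of the wedge. It buys only on the edge $u_1$, sells only on the edge $u_2$ and consumes at rate $C=v_x^{-1/R}$. If $u_2=0$, then $X$ stays at zero after reaching it. Until the position reaches the origin,*

$$
d[e^{-\beta t}v(X,Y)]=-e^{-\beta t}U_p(C)\,dt+\sigma e^{-\beta t}Yv_y\,dW. \tag{2.2}
$$

(iv) *If $\theta_*=1$ and $A(p)>0$, then $u_2=0$.*

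In the notation of [24], $u_j=1/\theta_j-1$. Parts (i) and (ii) combine Propositions 3.1 and 3.3, (6.1)–(6.5), (9.2), Theorems 6.9 and 11.6 and Corollaries 10.2 and 10.3 of that paper. Part (iii) is Theorem 9.2 with its construction, Remark 9.4 and (9.23). Part (iv) is in Theorem 11.2.

From now on $(C,X,Y)$ refers to the policy in (iii). We write $\xi=X/Y$ and $c(u)=v_x(u,1)^{-1/R}$, so that $C=Yc(\xi)$. The function $c$ is positive and continuous. The letter $K$ denotes a finite constant that may change from line to line.

**3. The eigenvalue problem.** Consider a stock with beta $b$ and excess return $\ell$. We look for a marginal value $\varphi$ of one dollar in this stock. It should satisfy

$$
(r+\ell-\beta)\varphi+\tfrac12\sigma^2y^2\varphi_{yy}+(\alpha+b\sigma^2)y\varphi_y+[rx-yc(x/y)]\varphi_x=0 \tag{3.1}
$$

in the wedge, with $\varphi_y=\pi_j\varphi_x$ on the edge $u_j$. Set

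$$
\gamma_b=(R+1-b)\sigma^2-(\alpha-r),\qquad
\bar\ell(b)=\beta-r+R\alpha-\tfrac12R(R+1)\sigma^2+R\sigma^2b .
$$

For $\varphi=y^{-R}g(x/y)$ and $\nu=\bar\ell(b)-\ell$, these conditions become

$$
\tfrac12\sigma^2u^2g''+(\gamma_bu-c)g'=\nu g\quad\text{on }[u_2,u_1]\setminus\{0\}, \tag{3.2}
$$

$$
(u_j+\pi_j)g'(u_j)+Rg(u_j)=0 . \tag{3.3}
$$

We call $(\nu,g)$ a *principal pair* if $g$ is positive and $C^1$ on $[u_2,u_1]$, solves (3.2), and satisfies (3.3) for $j=2$ and, unless $u_1=0$, for $j=1$. In terms of $\psi=-g'/g$, equation (3.2) reads

$$
Q_b(\psi)\triangleq\tfrac12\sigma^2u^2(\psi^2-\psi')+(c-\gamma_bu)\psi=\nu. \tag{3.4}
$$

On each side of zero, define

$$
a_b(u)=\exp\int^u\frac{2(\gamma_bt-c(t))}{\sigma^2t^2}\,dt,\qquad m_b(u)=\frac{2a_b(u)}{\sigma^2u^2}.
$$

Then $a_b'=(\gamma_bu-c)m_b$, and (3.2) says that $(a_bg')'=\nu m_bg$. Since $c(0)>0$, we have $a_b(0-)=0$ and $a_b(0+)=\infty$. Near $0-$, the function $m_b$ is integrable and $1/a_b$ is not.

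LEMMA 3.1. *Suppose $0\in[u_2,u_1]$. A continuous function $g$ on $[u_2,u_1]$ that solves (3.2) is $C^1$. It satisfies $c(0)g'(0)=-\nu g(0)$, and $u^2g''(u)\to0$ as $u\to0$.*

PROOF. If $u_2<0$, then $a_bg'$ has a limit at $0-$, and this limit is zero because $g$ is bounded. L'Hôpital's rule therefore applies to $a_bg'/a_b$ from either side, and gives $g'(u)\to-\nu g(0)/c(0)$. The last assertion follows from (3.2). □

When $u_2\ne0$, define

$$
I=\begin{cases}[u_2,u_1],&\text{if }0\notin[u_2,u_1],\\ [u_2,0],&\text{otherwise.}\end{cases}
$$

LEMMA 3.2. *Suppose $u_2\neq0$, and let $(\nu,g)$ be a principal pair. Let $\tilde\psi$ be continuous on $I$, be $C^1$ off zero and equal $R/(u_j+\pi_j)$ at each nonzero endpoint $u_j$ of $I$. If $Q_b(\tilde\psi)$ is bounded, then $\nu$ is its mean over $I$ with weight $m_bg\tilde g$, where $\tilde g=\exp(-\int\tilde\psi)$.*

PROOF. With $\psi=-g'/g$, we have

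$$
[a_bg\tilde g(\psi-\tilde\psi)]'=m_bg\tilde g\,[Q_b(\tilde\psi)-\nu]. \tag{3.5}
$$

The bracket on the left vanishes at both ends of $I$. □

PROPOSITION 3.3. *For every real $b$ there is a principal pair $(\nu_b,g_b)$. It is unique up to a positive multiple of $g_b$.*

PROOF. If $0\notin[u_2,u_1]$, this is a regular Sturm–Liouville problem, and we take its principal eigenfunction. Assume now that $0\in[u_2,u_1]$. We first choose $\nu>0$. If $u_2=0$, then Lemma 3.1 shows that (3.3) at $u_2$ is equivalent to

$$
\nu=Rc(0)/\pi_2 . \tag{3.6}
$$

If $u_2<0$, consider for $\nu\ge0$ the equation

$$
g(u)=1+\nu\int_u^0\frac1{a_b(t)}\int_t^0m_b(s)g(s)\,ds\,dt,\qquad u_2\le u\le0 .
$$

By L'Hôpital's rule, $a_b(t)^{-1}\int_t^0m_b\le K$. Iteration thus gives a solution as a series whose $j$th term lies between 0 and $(\nu K|u|)^j/j!$. This solution is positive, satisfies (3.2) and has $\psi\ge0$.

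The number $\psi(u_2)$ is continuous in $\nu$ and vanishes for $\nu=0$. Given $H>0$, for large $\nu$ equation (3.4) forces $\psi'\le-4H/|u_2|$ wherever $\psi\le H$ in $[u_2,u_2/2]$. Since $\psi\ge0$, this implies $\psi(u_2)\ge H$. Hence some $\nu>0$ gives (3.3) at $u_2$.

If $u_1>0$, solve (3.2) with this $\nu$ on $(0,u_1]$, starting from $g(u_1)=1$ and (3.3). The function $a_bg'$ is increasing while $g>0$, so $g>0>g'$ throughout. By (3.4), $\psi'>0$ wherever $(c-\gamma_bu)\psi>\nu$. Thus $\psi$ stays bounded as $u\downarrow0$, and $g(0+)$ is finite and positive. Rescale this piece so that $g(0+)=1$. Lemma 3.1 shows that we have a principal pair.

Uniqueness of $\nu$ follows from Lemma 3.2 or (3.6). Condition (3.3) then determines $g$ up to a factor on each side of zero, and continuity ties the two factors together. □

DEFINITION 3.4. Set $\psi_b=-g_b'/g_b$ and $\rho_b=g_b/g_0$. The *required excess return* and the *critical spread* are

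$$
\ell(b)\triangleq\bar\ell(b)-\nu_b,\qquad
\kappa(b)\triangleq\log\frac{\max_{[u_2,u_1]}\rho_b}{\min_{[u_2,u_1]}\rho_b}.
$$

We also need the shadow price factor and the shadow proportion of the fund,

$$
f(u)=\frac{v_y(u,1)}{v_x(u,1)},\qquad q(u)=\frac{f(u)}{u+f(u)} .
$$

The assertions about the wedge in the next result are essentially known [6], [12]. We include their short proof.

PROPOSITION 3.5. *We may take $g_0=v_x(\cdot,1)$ and $g_1=v_y(\cdot,1)$, and we have $\ell(0)=0$ and $\ell(1)=\alpha-r$. Moreover, $f'\ge0$, $q(u_1)\le\theta_*\le q(u_2)$, and $u_2$ has the sign of $1-\theta_*$.*

PROOF. For this proof, let $g_0,g_1$ denote the stated functions, and put $\nu_0=\bar\ell(0)$ and $\nu_1=\bar\ell(1)-(\alpha-r)$. Equality in (2.1) makes $v(\cdot,1)$ smooth on $[u_2,u_1]\setminus\{0\}$. Differentiating that equality in $x$ and in $y$ gives (3.1) with $(b,\ell)=(0,0)$ and $(1,\alpha-r)$. Condition (3.3) holds at each nonzero $u_j$, because $v$ is $C^2$ there and depends only on $x+\pi_jy$ beyond the edge.

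Homogeneity and the definitions give

$$
f\psi_1=R-u\psi_0,\qquad f'/f=\psi_0-\psi_1,\qquad \nu_0-\nu_1=R\sigma^2(\theta_*-1). \tag{3.7}
$$

For $u\ne0$, the second derivative of $v$ at $(u,1)$ in the direction $(g_1,-g_0)$ is $-(u+f)g_0^3f'$. Concavity yields $f'\ge0$.

For $y>0$ on or beyond either edge, the left side of (2.1) equals

$$
(xv_x+yv_y)\left[\text{constant}+\tfrac12R\sigma^2(q-\theta_*)^2\right].
$$

This is nonnegative and vanishes on the edge. Beyond the two edges, $q$ ranges over $(0,q(u_1))$ and $(q(u_2),\infty)$. Hence $q(u_1)\le\theta_*\le q(u_2)$.

If $0\in[u_2,u_1]$, then Lemma 3.1 and (3.7) give

$$
\nu_1=\frac{Rc(0)}{f(0)}>0,\qquad \frac{f'(0)}{f(0)}=\frac{R\sigma^2(\theta_*-1)}{c(0)}, \tag{3.8}
$$

so that $\theta_*\ge1$. Now $1-q(u)$ has the sign of $u$. If $\theta_*<1$, then $u_1>0$, and consequently $u_2>0$. If $\theta_*>1$, then $u_2<0$.

If $\theta_*=1$, then $0\in[u_2,u_1]$, and direct computation gives $A(p)=\nu_1/R>0$. Thus $u_2=0$ by Proposition 2.3(iv). In this case $\nu_0=\nu_1$ satisfies (3.6), which is the remaining boundary condition. □

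**4. Martingales along the optimal policy.** Fix an asset $S$ with mean return $r+\ell(b)+\delta$, beta $b$ and residual Brownian motion $B$. Put $\eta^2=\operatorname{Var}B(1)$, and define

$$
Z=e^{-\beta t}v_x(X,Y),\qquad N=e^{-\delta t}Z\rho_b(\xi)S,\qquad G=Z\,[X+f(\xi)Y].
$$

Set also $\omega_b(u)=b-R+u\psi_b(u)$ and $\hat c=c/(u+f)$, and let $\hat c_*>0$ be the minimum of $\hat c$ on $[u_2,u_1]$.

LEMMA 4.1. *The position never reaches the origin, and*

$$
dN=N[\sigma\omega_b(\xi)\,dW+dB],\qquad dG=G[-\hat c(\xi)\,dt+p\sigma q(\xi)\,dW]. \tag{4.1}
$$

*In particular, $N$, $e^{rt}Z$ and $Zf(\xi)S_0$ are martingales.*

PROOF. We work first up to the time the origin is reached. We have $N=e^{-(\beta+\delta)t}\varphi(X,Y)S$ with $\varphi=y^{-R}g_b(x/y)$. While $\xi\ne0$, Itô's formula gives the first equation. The drift vanishes by (3.1), and the transaction terms vanish by (3.3).

If $u_2<0\le u_1$, then $X$ is strictly decreasing whenever $|\xi|$ is small. Thus $\xi$ vanishes at no more than one instant, and the equation extends across that instant by continuity. If $u_2=0$, then after $X$ reaches zero we apply Itô's formula to $g_b(0)Y^{-R}S$, with

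$$
dY=Y[(\alpha-c(0)/\pi_2)\,dt+\sigma\,dW].
$$

The drift of $N$ vanishes by (3.6).

Since $\omega_b$ is bounded, $\log N$, and hence $\log Y$, stays bounded on bounded time intervals. So the origin is not reached. Finally, $G$ equals $pe^{-\beta t}v(X,Y)$, or $e^{-\beta t}/\beta$ if $p=0$, and $ZC=\hat c(\xi)G$. The second equation follows from (2.2). □

The stochastic integrand in (2.2) is $\sigma q(\xi)G$, which is square integrable on bounded intervals. Also $EG(t)\le G(0)e^{-\hat c_*t}$. Hence, for every bounded stopping time $\tau$,

$$
v(x,y)=E\left[\int_0^\tau e^{-\beta t}U_p(C)\,dt+e^{-\beta\tau}v(X(\tau),Y(\tau))\right],\qquad E\int_0^\infty ZC\,dt=G(0). \tag{4.2}
$$

Let $\hat P$ be the measure on path space with density $N(t)/N(0)$ up to each time $t$ ([19], Section 3.5). Under $\hat P$, the processes $\hat W=W-\int\sigma\omega_b(\xi)\,dt$ and $\hat B=B-\eta^2t$ are driftless Brownian motions. From (4.1),

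$$
d\log(N/G)=D(\xi)\,dt+\sigma(\omega_b-pq)(\xi)\,d\hat W+d\hat B, \tag{4.3}
$$

where

$$
D\triangleq\hat c+\tfrac12\eta^2+\tfrac12\sigma^2(\omega_b-pq)^2 .
$$

The definitions also give

$$
|\log(S/Y)-\delta t-\log(N/G)|\le K. \tag{4.4}
$$

None of $N$, $G$ and $\hat P$ depends on $\delta$.

LEMMA 4.2. *Let $\tau_u$ be the first time that $\xi=u\in[u_2,u_1]$. If $u\le\xi(0)$, or if $0\notin[u_2,u_1]$, then $E\tau_u$ and $\hat E\tau_u$ are bounded by a constant independent of the initial position. In the second case, the same bound holds for the wait after any fixed time.*

PROOF. Under either measure, $\xi$ has diffusion coefficient $-\sigma\xi$ and drift $-c(\xi)+O(|\xi|)$. Transactions push it down at $u_1$ and up at $u_2$. Suppose $u\le\xi(0)$. Before $\tau_u$, transactions can only increase the bounded process $e^{-j\xi}$, and its drift is at least

$$
je^{-j\xi}\left[\min c-K|\xi|+\tfrac12j\sigma^2\xi^2\right].
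$$

For large $j$ this exceeds a positive constant, and optional stopping gives the bound. If $u>\xi(0)$ and $0\notin[u_2,u_1]$, use $e^{j\xi}$ instead. Both arguments can be started at any fixed time. □

**5. Characterization of redundant stocks.**

THEOREM 5.1. *Under Standing Assumption 2.1, the following are equivalent:*

(i) *the stocks are redundant;*

(ii) *$V(1,0)=v(1,0)$;*

(iii) *$\alpha_i-r=\ell(b_i)$ and $k_i\ge\kappa(b_i)$ for $i=1,\dots,n$.*

*If $\alpha_i-r>\ell(b_i)$, then from every $(x,y)\in\mathscr S$ the agent gains strictly by buying stock $i$ once and selling it later. If $\alpha_i-r<\ell(b_i)$, the same is true of a short sale.*

The proof uses one upper bound and one lower bound for $V-v$. The upper bound is the usual duality argument. Put $J(z)=(R/p)(z^{-p/R}-1)$, or $J(z)=-\log z$ if $p=0$.

LEMMA 5.2. *Let $\Gamma>0$ and $f_0=f(\xi),f_1,\dots,f_n$ be continuous adapted processes with $\Gamma(0)=1$ and $1-\mu_i\le f_i\le1/(1-\lambda_i)$. Suppose that $e^{rt}\Gamma Z$ and all the $\Gamma Zf_iS_i$ are local martingales. Then*

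$$
V(x,y)-v(x,y)\le E\int_0^\infty ZC\,J(\Gamma)\,dt,
$$

*provided the integrand is integrable.*

PROOF. Let $(C',X',Y_i')$ come from an admissible policy. No transaction increases $X'+\sum f_iY_i'$, and this quantity is nonnegative. Integration by parts shows that

$$
\Gamma Z\Big(X'+\sum_if_iY_i'\Big)+\int_0^t\Gamma ZC'\,ds
$$

is dominated by a local martingale starting from $Z(0)[x+f(\xi(0))y]$. This number is $G(0)$, because the initial transaction of the optimal policy takes place at the price $f(\xi(0))$. The local martingale is nonnegative, so $E\int_0^\infty\Gamma ZC'\,dt\le G(0)$. Furthermore,

$$
e^{-\beta t}U_p(C')-\Gamma ZC'\le e^{-\beta t}\tilde U_p(e^{\beta t}\Gamma Z)=e^{-\beta t}U_p(C)-ZC+ZC\,J(\Gamma).
$$

Integrate and use (4.2). □

For the lower bound we trade only one stock, say stock 1, and use the notation of Section 4 with $k=k_1$. At time zero the agent takes a position of $z$ dollars in it. This changes the cash holding to

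$$
x'=x-z^+/(1-\lambda_1)+(1-\mu_1)z^- .
$$

In the next lemma and its applications, $X,Y,\xi,Z$ and $\hat P$ belong to the optimal policy from $(x',y)$, which we assume lies in $\mathscr S$.

LEMMA 5.3. *For each $\varepsilon>0$ there is an $\varepsilon'>0$, independent of $x,y,z$ and $\delta$, with the following property. Let $\tau$ be a bounded stopping time with $|z|S\le\varepsilon'Y$ on $[0,\tau]$, and set*

$$
\Theta=\hat E\left[e^{\delta\tau}\frac{\rho_b(\xi(0))}{\rho_b(\xi(\tau))}\right].
$$

*Then*

$$
V(x,y)-v(x,y)\ge(1-\mu_1)|z|Z(0)\times
\begin{cases}e^{-\varepsilon}\Theta-e^{k},&z>0,\\ 1-e^{k+\varepsilon}\Theta,&z<0.\end{cases}
$$

PROOF. Choose $\varepsilon'$ so small that, for $u\in[u_2,u_1]$ and $|h|\le\varepsilon'/(1-\lambda_1)$, we have $u+h>-\pi_2$ and

$$
e^{-\varepsilon}\le v_x(u+h,1)/v_x(u,1)\le e^{\varepsilon}.
$$

Hold the stock and follow $(C,X,Y)$ until $\tau$. This keeps the agent solvent. Then close the stock position. The resulting change $F$ in cash is $(1-\mu_1)zS(\tau)$ if $z>0$, and $(1-\mu_1)e^kzS(\tau)$ if $z<0$.

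To continue, round the new ratio of cash to fund down to a finite grid in $(-\pi_2,\infty)$, and leave the surplus cash unused. Follow $Y(\tau)$ times the optimal policy from the grid point. The expected loss from rounding is at most $K\,EG(\tau)$ times the mesh. Letting the mesh tend to zero and using (4.2), we obtain

$$
V(x,y)\ge v(x',y)+Ee^{-\beta\tau}\big[v(X(\tau)+F,Y(\tau))-v(X(\tau),Y(\tau))\big].
$$

The last term is at least $e^{-\varepsilon}E[Z(\tau)F]$ if $z>0$, and at least $e^{\varepsilon}E[Z(\tau)F]$ if $z<0$. We have $E[Z(\tau)S(\tau)]=Z(0)\Theta$. Finally, $Z(0)=v_x(x',y)$, so concavity gives $v(x',y)\ge v(x,y)+Z(0)(x'-x)$. □

The agent may also wait until $\tau_u$ and then switch to $Y(\tau_u)$ times a policy for $(u,1)$. With $Y$ and $\tau_u$ computed from $(x,y)$, scaling and (4.2) give, for every $T$,

$$
(V-v)(x,y)\ge E\big[e^{-\beta\tau_u}Y(\tau_u)^p;\ \tau_u\le T\big]\,(V-v)(u,1). \tag{5.1}
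$$

PROOF OF THEOREM 5.1. Assume (iii). A constant multiple $f_i$ of $\rho_{b_i}(\xi)$ then takes values in $[1-\mu_i,1/(1-\lambda_i)]$. Lemma 4.1 and Lemma 5.2 with $\Gamma=1$ give (i). Clearly (i) implies (ii).

It remains to produce a gain when (iii) fails, say for stock 1. Write $\kappa=\kappa(b)$ and

$$
T_z=\inf\{t;\ |z|S(t)\ge\varepsilon'Y(t)\}.
$$

By (4.3) and (4.4), $\hat P\{T_z\le T\}\to0$ as $z\to0$, for fixed $(x,y)$ and $T$.

Suppose $\delta\neq0$. Take $\varepsilon=1$, choose $T$ with $|\delta|T>k+\kappa+2$, and put $\tau=T\wedge T_z$. Let $z$ be small, with the sign of $\delta$. If $\delta>0$, then

$$
\Theta\ge e^{\delta T-\kappa}\hat P\{T_z>T\}>e^{k+1}.
$$

If $\delta<0$, then

$$
\Theta\le e^{\delta T+\kappa}+e^\kappa\hat P\{T_z\le T\}<e^{-k-1}.
$$

In either case Lemma 5.3 gives $V(x,y)>v(x,y)$.

Suppose now that $\delta=0$ and $k<\kappa$. Let $u'>u''$ be points at which $\rho_b$ takes its two extreme values. Start from $(u',1)$, with $z>0$ if $u'$ is the maximizer and $z<0$ otherwise. Take $\varepsilon<\kappa-k$ and $\tau=\tau_{u''}\wedge T\wedge T_z$.

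As $z\to0$, we have $\xi(0)\to u'$. By Lemma 4.2, taking $T$ large and then $z$ small brings $\Theta$ arbitrarily close to $e^{\kappa}$ in the first case and to $e^{-\kappa}$ in the second. Lemma 5.3 gives $V(u',1)>v(u',1)$. The optimal policy from $(1,0)$ has $\xi(0)=u_1\ge u'$. Lemma 4.2 and (5.1) therefore give $V(1,0)>v(1,0)$. □

**6. Shape of the required return and mutual funds.**

THEOREM 6.1. *Under Standing Assumption 2.1, the following hold.*

(i) *If $\theta_*=1$, then $\ell(b)=b(\alpha-r)$ for all $b$.*

(ii) *If $\theta_*\ne1$, then $\ell(b)-b(\alpha-r)$ has the sign of $(1-\theta_*)b(b-1)$.*

(iii) *If $\theta_*\neq1$, there is a constant $\dot\ell$ such that $\ell(b)-\ell(1)-\dot\ell\,(b-1)$ has the sign of $1-\theta_*$ for every $b\ne1$.*

(iv) *We have $\kappa(0)=0$, $\kappa(1)=k_0$ and $\kappa(b)>0$ for all $b\neq0$.*

PROOF. (i) Here $u_2=0$, and (3.6) shows that $\ell$ is affine. Its values at 0 and 1 are given by Proposition 3.5.

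(ii) The expression $\bar\ell(b)-Q_b(\psi)$ is the sum of an affine function of $(b,\psi,\psi')$ and the quadratic form $\frac12\sigma^2[b^2-(b+u\psi)^2]$. It equals 0 at $(0,\psi_0)$ and $\alpha-r$ at $(1,\psi_1)$. Lemma 3.2 with $\tilde\psi=(1-b)\psi_0+b\psi_1$ gives

$$
\ell(b)-b(\alpha-r)=\tfrac12\sigma^2b(b-1)\langle1-s^2\rangle,\qquad s\triangleq1-uf'/f. \tag{6.1}
$$

Here $\langle\cdot\rangle$ denotes the weighted mean of that lemma. The nonnegative function $f'$ does not vanish identically on $I$, either because $f(u_1)>f(u_2)$ or because of (3.8).

If $\theta_*>1$, then $u\le0$ on $I$. Thus $s\ge1$, and the claim follows.

If $\theta_*<1$, then $s\le1$, and it suffices to prove $s>0$. The functions $\chi_j=u\psi_j$, $j=0,1$, satisfy

$$
\tfrac12\sigma^2(\chi_j^2+\chi_j-u\chi_j')+(c/u-\gamma_j)\chi_j=\nu_j, \tag{6.2}
$$

and $s=1+\chi_1-\chi_0$. Subtracting the two equations shows that $s'=-2c/(\sigma^2u^2)<0$ at any zero of $s$. Since $s(u_1)=1$, there is no zero.

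(iii) Write $\chi,a,m$ for $\chi_1,a_1,m_1$. We first show that $\chi$ is nondecreasing and nonconstant on $I$. From $c'=c\psi_0/R$ and (3.7), we have $(c/u)'=-cf\psi_1/(Ru^2)$. Differentiating (6.2) then yields

$$
(ag_1^2\chi')'=-mg_1^2\,cf\psi_1^2/R\le0 .
$$

So it is enough to examine the right end of $I$. By (3.7),

$$
\chi=R(1-q)-\frac{u^2f'}{f(u+f)} . \tag{6.3}
$$

If that end is $u_1\neq0$, the last fraction is nonnegative and vanishes at $u_1$. Hence

$$
\chi'(u_1)\ge-Rq'(u_1)=R\pi_1/(u_1+\pi_1)^2>0 .
$$

If that end is 0, a negative limit of $ag_1^2\chi'$ would make $\chi$ unbounded. Also $\chi(u)/u\to R/f(0)>0$, so $\chi$ is nonconstant. This proves the assertion about $\chi$.

Let $\bar\chi$ be the mean of $\chi$ over $I$ with weight $mg_1^2$, and define

$$
\dot\ell=\sigma^2(R-\bar\chi),\qquad
\zeta=\frac{\sigma^2}{ag_1^2}\int_{u_2}^umg_1^2(\chi-\bar\chi)\,dt,\qquad h=1+u\zeta .
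$$

The function $\zeta$ is negative inside $I$ and vanishes at each nonzero endpoint. If 0 is an endpoint, L'Hôpital's rule gives $\zeta$ a finite limit there. Lemma 3.2 with $\tilde\psi=\psi_1+(b-1)\zeta$ gives

$$
\ell(b)=\alpha-r+\dot\ell\,(b-1)+\tfrac12\sigma^2(b-1)^2\langle1-h^2\rangle . \tag{6.4}
$$

If $\theta_*>1$, then $h>1$ inside $I$, as required. If $\theta_*<1$, then $h<1$ inside $I$, and it suffices to prove $h>0$. Taking $b=0$ in (6.4) gives $\dot\ell\le\alpha-r+\sigma^2/2$. Consequently,

$$
(ag_1^2h/u)'=mg_1^2\left[\dot\ell-(\alpha-r)-\tfrac12\sigma^2-c/u\right]<0 .
$$

Since $h(u_1)=1$, we conclude that $h>0$.

(iv) We have $\rho_0=1$, and $\rho_1=f$ increases from $\pi_2$ to $\pi_1$. Suppose $\kappa(b)=0$ with $b\neq0$. Then $\psi_b=\psi_0$, and (3.4) makes $u\psi_0$ constant. If $0\in[u_2,u_1]$, this contradicts $\psi_0(0)\ge\psi_1(0)>0$. Otherwise, $u\psi_0=R(1-q)$ at both endpoints. This is also impossible, since $q'=-fs/(u+f)^2<0$. □

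The function $s$ in (6.1) is the volatility of the shadow price $f(\xi)S_0$ divided by $\sigma$. An unleveraged agent sells after the fund rises, so the shadow price moves toward the bid and its volatility is reduced. A leveraged agent buys after a rise, with the opposite effect.

Suppose now that the fund keeps constant proportions $w_i$ in the stocks and the remainder in the money market, and that it rebalances at no cost. Then

$$
\sum_{i=1}^nw_ib_i=1,\qquad\sum_{i=1}^nw_i(\alpha_i-r)=\alpha-r . \tag{6.5}
$$

COROLLARY 6.2. *Assume $\theta_*\neq1$.*

(i) *Suppose $\alpha_i-r=b_i(\alpha-r)$ for every $i$, as is the case for Merton's fund. The stocks are redundant if and only if each has either $b_i=0$, or $b_i=1$ and $k_i\ge k_0$.*

(ii) *Suppose (6.5) holds with all $w_i>0$ and $\sum w_i\le1$. The stocks are redundant if and only if each has $b_i=1$, $\alpha_i=\alpha$ and $k_i\ge k_0$.*

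PROOF. Part (i) and the sufficiency in (ii) follow from Theorems 5.1 and 6.1. For the necessity in (ii), put $\Psi(b)=\ell(b)-\ell(1)-\dot\ell\,(b-1)$. Redundancy and (6.5) give

$$
\Big(1-\sum w_i\Big)\Psi(0)+\sum w_i\Psi(b_i)=0 .
$$

By Theorem 6.1(iii), every $b_i$ equals 1. Theorem 5.1 supplies the other conditions. □

**7. Size of the gain.** In this section $n=1$, and we assume

$$
0\notin[u_2,u_1],\qquad\eta>0,\qquad k>\kappa(b). \tag{7.1}
$$

The first condition holds for all costs when $\theta_*<1$. The Appendix shows that it also holds for small costs when $\theta_*>1$ and $A(p)>0$. Let $\bar D>0$ be the mean of $D$ over $[u_2,u_1]$ with weight $m_bg_b^2$.

THEOREM 7.1. *Assume (7.1). Let $V_\delta$ be the value function when $\alpha_1=r+\ell(b)+\delta$, all other parameters being fixed. For every $(x,y)\in\mathscr S$,*

$$
\lim_{\delta\to0}|\delta|\log\big[V_\delta(x,y)-v(x,y)\big]=-\bar D\,(k-\kappa(b)).
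$$

PROOF. Write $\kappa=\kappa(b)$. By the choice of $\bar D$, there is a $C^2$ function $H$ with

$$
(a_bg_b^2H')'=m_bg_b^2(\bar D-D),\qquad H'(u_2)=H'(u_1)=0 .
$$

Under $\hat P$, the drift of $\xi$ is $\gamma_b\xi-c(\xi)-\sigma^2\xi^2\psi_b(\xi)$. Hence $H(\xi)$ has drift $\bar D-D(\xi)$ and no transaction terms. By (4.3), the process

$$
\Lambda\triangleq\log(N/G)+H(\xi)
$$

is the sum of $\Lambda(0)+\bar Dt$ and a continuous $\hat P$-martingale whose quadratic variation grows at a rate bounded by a constant $K_1$. The constants below do not depend on $\delta$.

*Step 1. Lower bound.* Fix $\varepsilon>0$ and set

$$
T=\frac{k-\kappa+2\varepsilon}{|\delta|},\qquad z=\operatorname{sgn}(\delta)\,e^{-(\bar D+\varepsilon)T}.
$$

If $\delta>0$, let $u'$ maximize $\rho_b$ and let $u''$ minimize it. If $\delta<0$, exchange these roles. Apply Lemma 5.3 at $(u',1)$ with

$$
\tau=\tau'\wedge(T+\sqrt T)\wedge T_z,\qquad\tau'=\inf\{t\ge T;\ \xi(t)=u''\}.
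$$

By (4.4) and Doob's inequality, the maximum of $\log(S/Y)$ over $[0,T+\sqrt T]$ is at most $(\bar D+\varepsilon/2)T$, with $\hat P$-probability tending to one as $\delta\to0$. Together with Lemma 4.2, this gives $\hat P\{\tau=\tau'\}\to1$.

Therefore $\Theta\ge e^{k+2\varepsilon}-o(1)$ for $\delta>0$, and $\Theta\le e^{-k-2\varepsilon}+o(1)$ for $\delta<0$. Lemma 5.3, followed by (5.1) with a fixed time horizon, yields $V_\delta(x,y)-v(x,y)\ge|z|/K$ for small $\delta$. Letting $\delta\to0$ and then $\varepsilon\downarrow0$ proves the lower bound.

*Step 2. A price inside the spread.* For small $\delta\ne0$, let $\vartheta$ be the smaller root of $\vartheta\bar D-K_1\vartheta^2/2=|\delta|$. Then $\vartheta\sim|\delta|/\bar D$. Set

$$
\Delta=\frac{k-\kappa}{\vartheta},\qquad\tau=\inf\Big\{t;\ \Lambda(t)-\min_{s\le t}\Lambda(s)=\Delta\Big\}.
$$

This time is finite $\hat P$-almost surely. The process $\exp(|\delta|t-\vartheta\Lambda(t))$ is a $\hat P$-supermartingale, and $\Lambda(\tau)-\Lambda(t)\le\Delta$ for $t\le\tau$. Thus

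$$
\hat E\big[e^{|\delta|(\tau-t)^+}\,\big|\,\mathscr F(t)\big]\le e^{k-\kappa}.
$$

It follows that $\Phi(t)\triangleq\hat E[e^{\delta(\tau-t)^+}\,|\,\mathscr F(t)]$ lies in $[1,e^{k-\kappa}]$ if $\delta>0$. If $\delta<0$, Jensen's inequality places it in $[e^{\kappa-k},1]$. In both cases a constant multiple $f_1$ of $\rho_b(\xi)\Phi$ stays in $[1-\mu_1,1/(1-\lambda_1)]$. Define

$$
\Gamma(t)=\exp\left(-\frac{\delta}{\eta^2}[B(t)-B(t\wedge\tau)]-\frac{\delta^2}{2\eta^2}(t-\tau)^+\right).
$$

Up to $\tau$, the process $\Gamma Z\rho_b(\xi)\Phi S$ equals $N(t)\hat E[e^{\delta\tau}\,|\,\mathscr F(t)]$. This is a $P$-martingale, and it is continuous because the filtration is Brownian. After $\tau$, the process equals $e^{\delta t}N\Gamma$, whose drift vanishes because $d\langle N,\Gamma\rangle=-\delta N\Gamma\,dt$. Since $\Gamma$ is orthogonal to $W$, the other processes in Lemma 5.2 are also local martingales.

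*Step 3. Upper bound.* On $\{\tau<\infty\}$, condition on $\mathscr F(\tau)$ and the path of $W$. Then $\log\Gamma(\tau+t)$ is normal with variance $\delta^2t/\eta^2$ and mean $-\delta^2t/(2\eta^2)$. For small $\delta$, the conditional mean of $|J(\Gamma(\tau+t))|$ is thus at most $Ke^{\hat c_*t/2}$.

We also have $ZC\le KG$ and $E[G(\tau+t)\,|\,\mathscr F(\tau)]\le e^{-\hat c_*t}G(\tau)$, while $J(\Gamma)=0$ before $\tau$. Lemma 5.2 gives

$$
V_\delta-v\le K\,E[G(\tau);\tau<\infty]\le K\hat Ee^{-\Lambda(\tau)}\le Ke^{-\Delta}\,\hat E\sup_{t\ge0}\frac{G(t)}{N(t)} .
$$

Under $\hat P$, the process $G/N$ has relative drift $-\hat c(\xi)\le-\hat c_*$ and bounded volatility. Some power of it larger than 1 is therefore a supermartingale, and the maximal inequality shows that the last expectation is finite. Since $|\delta|\Delta\to\bar D(k-\kappa)$, the proof is complete. □

REMARK 7.2. The mispricing needs a time of about $(k-\kappa)/|\delta|$ to pay for the part of the spread that good timing cannot recover. Under $\hat P$, the position grows relative to wealth at rate $\bar D$ during this time, so it must be exponentially small at the start. We have not determined the rate when (7.1) fails.

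## APPENDIX

**Small transaction costs.** The bending of the security market line is of order $k_0^{2/3}$, which is the order of the liquidity premium found in the Appendix of [24]. The width of the wedge obtained along the way is known [14], [4]. Related formal expansions of marginal option prices appear in [18].

THEOREM A.1. *Assume $A(p)>0$ and $\theta_*\ne1$. For fixed $b$, as $\lambda_0,\mu_0\downarrow0$,*

$$
\ell(b)=b(\alpha-r)+b(b-1)\sigma^2\left(\frac{R\theta_*(1-\theta_*)}{6}\right)^{1/3}k_0^{2/3}+O(k_0),
$$

$$
\kappa(b)=|b|k_0+O(k_0^{4/3}),
$$

*where the cube root is the real one.*

PROOF. Put $u_*=(1-\theta_*)/\theta_*$ and $j=f'/f\ge0$. We have $f=1+O(k_0)$ and $\int_{u_2}^{u_1}j\,du=k_0$. Fix a small closed interval $\mathscr K\subset(-1,\infty)\setminus\{0\}$ centered at $u_*$, and let $\mathscr K'=\mathscr K\cap[u_2,u_1]$. By Proposition 3.5, $q=\theta_*$ somewhere in $[u_2,u_1]$. So $\mathscr K'$ contains a point $u_*+O(k_0)$.

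The function $c$ is bounded on $\mathscr K'$, uniformly for small costs. Indeed, $(u+f)g_0$ equals $1/\beta$ or $pv(u,1)$. For $p>0$, Proposition 3.4 of [24] gives $pv(u,1)\ge((\beta-rp)/R)^{-R}(u+\pi_2)^p$. For $p<0$, Proposition 9.9 of [24] gives $pv(u,1)\ge A(p)^{-R}(u+1)^p$.

Subtract the equations (3.4) for $b=0$ and $b=1$, and use (3.7) and (6.3). This gives

$$
j'=\frac{2R(q-\theta_*)}{u^2}+O(j+j^2)\quad\text{on }\mathscr K' . \tag{A.1}
$$

In particular, $|(\log(1+j))'|\le K(1+j)$. The minimum of $j$ on $\mathscr K'$ is $O(k_0)$, because either $\mathscr K'=\mathscr K$ or $\mathscr K'$ contains $u_1$ or $u_2$, where $j$ then vanishes. Hence $j$ is uniformly bounded.

Since $q=1/(1+u)+O(k_0)$, integration of (A.1) yields

$$
j(u)=\text{constant}-a_*(u-u_*)^2+O(|u-u_*|^3+k_0),\qquad a_*\triangleq R\theta_*^2/u_*^2 . \tag{A.2}
$$

Let $w$ be the distance from $u_*$ to the farther end of $\mathscr K'$, and suppose $w\ge k_0^{1/3}$. Since $j\ge0$ at that end, (A.2) gives $j\ge a_*w^2/2-O(k_0)$ at the points on the same side whose distance from $u_*$ is between $w/4$ and $w/2$. Because $\int j\le k_0$, we obtain $w=O(k_0^{1/3})$.

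Thus $\mathscr K'=[u_2,u_1]$ for small costs, and $j$ vanishes at both ends. Now (A.2) becomes $j=a_*(u-u_2)(u_1-u)+O(k_0)$. Integrating, we find

$$
u_1-u_2=(6k_0/a_*)^{1/3}\,[1+O(k_0^{1/3})],\qquad\max j=O(k_0^{2/3}).
$$

Let $\tilde g=g_0^{1-b}g_1^b$ and $\tilde\psi=(1-b)\psi_0+b\psi_1$. The derivation of (6.1) shows that $Q_b(\tilde\psi)-\nu_b=O(k_0^{2/3})$. Each of $a_b$, $m_b$ and $\tilde g$ is constant on $[u_2,u_1]$ up to a factor $1+O(k_0^{1/3})$. By (3.5),

$$
|(g_b/\tilde g)'|\le Kk_0\max(g_b/\tilde g).
$$

So $g_b/\tilde g$ is constant up to a factor $1+O(k_0^{4/3})$. Since $\rho_b=f^bg_b/\tilde g$, the formula for $\kappa(b)$ follows.

The weight in (6.1) is also constant up to a factor $1+O(k_0^{1/3})$, and $1-s^2=2uj-u^2j^2$. Therefore

$$
\ell(b)-b(\alpha-r)=\sigma^2b(b-1)\frac{u_*k_0}{u_1-u_2}\,[1+O(k_0^{1/3})].
$$

The identity $a_*u_*^3=R\theta_*(1-\theta_*)$ completes the proof. □
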